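\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{\bf Adaptive Sign-RIP: Robust Low-rank Matrix Recovery\\ below the Quadratic Rank Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subgradient method on the factorized $\ell_1$-loss can recover a $d\times d$ positive semidefinite matrix of unknown rank $r$, even when any fraction $p<1$ of its Gaussian measurements is corrupted. The best known guarantee needs $\kappa^4dr^2/(1-p)^2$ measurements up to logarithmic factors, where $\kappa$ is the condition number. We lower this to $\kappa^3dr^{3/2}/(1-p)^2$, for every search rank. With a step size based on a quantile of the residuals, the method reaches accuracy $\varepsilon$ from $m$ measurements in $O(\kappa\log(m/\varepsilon))$ iterations, and it needs no early stopping. The main tool is an operator-norm form of the Sign-RIP of Ma and Fattahi. It holds along the trajectory of any algorithm that queries few subgradients, and it assumes no stability of that algorithm. We also determine the sample complexity of Sign-RIP itself up to a universal constant, and show that an incremental version of the method needs a number of measurements that is nearly linear in $dr$.
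\end{abstract}

\section{Introduction}
In robust matrix recovery, a low-rank matrix has to be found from linear measurements of which many are grossly wrong. A simple approach is to write the unknown as $UU^\top$, give $U$ more columns than necessary, and run the subgradient method (SubGD) on the $\ell_1$-loss from a small initial point. Ma and Fattahi~\cite{MF21} introduced \emph{Sign-RIP} to explain why this works, and proved approximate recovery of rank-one matrices. They later treated every rank $r$ and every accuracy, with a sample size that is independent of the search rank and quadratic in $r$~\cite{MF23}.

The quadratic dependence has a clear origin. The dynamics require the subgradient error to be small in operator norm relative to the least nonzero eigenvalue of the target. A restricted isometry property bounds this error through the Frobenius norm of the current residual matrix, which can be $\sqrt r$ times larger. For the smooth loss with known rank, St\"oger and Zhu~\cite{SZ} avoided this loss by comparing gradient descent with nearby virtual trajectories. Such a comparison needs stable dynamics. Here the subgradient is discontinuous, and the trajectory starts next to a saddle point.

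We replace stability by a count of what the algorithm can learn about the measurements. Our contributions are the following.
\begin{itemize}
\item[-] \textit{(Optimal Sign-RIP)} Sign-RIP with parameters $(k,\delta)$ holds, at all scales simultaneously, once $m\gtrsim dk/(\delta^2(1-p)^2)$. This is sharp up to the constant (Theorem~\ref{thm:rip}).
\item[-] \textit{(Adaptive Sign-RIP)} Along a short, adaptively chosen sequence of matrices with spread-out spectra, the subgradient error is much smaller in operator norm than Sign-RIP predicts (Theorem~\ref{thm:adaptive}).
\item[-] \textit{(Subquadratic sample complexity with over-parameterization)} For every search rank and every $p<1$, SubGD attains any prescribed accuracy with $\widetilde O(\kappa^3dr^{3/2}/(1-p)^2)$ measurements (Theorem~\ref{thm:main}). If it cycles through blocks of measurements, $\widetilde O(\kappa^3dr/(1-p)^2)$ suffice (Corollary~\ref{cor:inc}).
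\end{itemize}

\paragraph{Notations}
We write $\norm{X}$ and $\norm{X}_F$ for the operator and Frobenius norms, and $\inner XY=\mathrm{Tr}(X^\top Y)$. The set $\mathbb S_k$ consists of the symmetric $d\times d$ matrices of rank at most $k$ and unit Frobenius norm. For symmetric $X$, put $\norm X_{F,k}=\max_{Y\in\mathbb S_k}\inner XY\ge\norm X$. The function $\sgn$ has $\sgn(0)=0$, and its set-valued version has $\Sign(0)=[-1,1]$. The letters $c,C$ denote positive universal constants that may change between occurrences; $\lesssim$ and $O(\cdot)$ hide such constants, and $\widetilde O$ also hides logarithms. For matrices, $O(\cdot)$ refers to the operator norm. Throughout, $q=1-p$.

\section{Background and Prior Work}
Let $X^*\succeq0$ be a $d\times d$ matrix of rank $r$, with $\kappa=\lambda_1(X^*)/\lambda_r(X^*)$. We observe $y_i=\inner{A_i}{X^*}+s_i$ for $i=1,\dots,m$. Given a search rank $r'\ge r$, we consider
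\begin{equation}\label{eq:loss}
\min_{U\in\R^{d\times r'}}\ \frac1{2m}\sum_{i=1}^m\bigl|\inner{A_i}{UU^\top}-y_i\bigr| .
\end{equation}

\paragraph{Sign-RIP:} In~\cite{MF21}, Sign-RIP is established with $\widetilde O(dk/(\delta^4q^4))$ measurements, and SubGD is shown to reach error $O(\delta\log(r'/\delta))$ when $r=1$. That result requires early stopping, which the authors conjectured to be unnecessary. Ding et al.~\cite{DJCQZ} obtained exact recovery at a sublinear rate for $p<1/2$, taking the step size proportional to the median residual. To our knowledge, the strongest global guarantee is that of~\cite{MF23}. Table~\ref{tab} compares these results with ours. Each row uses its own step size rule.

\begin{table}[h]\centering\small
\begin{tabular}{llll}\toprule
 & Setting & Measurements & Iterations for error $\varepsilon$\\\midrule
\cite{MF21} & $r=1$, $p<1$ & $\widetilde O(dr'/(\varepsilon^4q^4))$ & $\widetilde O(1/\varepsilon)$\\
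\cite{DJCQZ} & fixed $p<1/2$ & $\widetilde O(\kappa^{12}dr'^3)$ & $\widetilde O(\kappa^2+\kappa/\varepsilon)$, operator norm\\
\cite{MF23} & $p<1$ & $\widetilde O(\kappa^4dr^2/q^2)$ & $O(\kappa^2\log^3(d/\varepsilon))$\\
Theorem~\ref{thm:main} & $p<1$ & $\min\{\widetilde O(\kappa^3dr^{3/2}/q^2),\,O(\kappa^2dr^2/q^2)\}$ & $O(\kappa\log(m/\varepsilon))$\\
Corollary~\ref{cor:inc} & $p<1$, incremental & $\widetilde O(\kappa^3dr/q^2)$ & $O(\kappa\log(m/\varepsilon))$\\\bottomrule
\end{tabular}
\caption{Guarantees for subgradient methods on~\eqref{eq:loss}, with $\norm{X^*}=1$.}\label{tab}
\end{table}

\paragraph{The smooth loss:} The analyses of over-parameterized gradient descent from small initialization in~\cite{LMZ,SS} also need order $dr^2$ measurements. Linear dependence on $r$ is known for exact rank and spectral initialization at the natural scale~\cite{SZ,LH}. Wind~\cite{Wind} obtained near-optimal sample complexity in the over-parameterized case by using mini-batches. These results do not cover gross outliers.

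\paragraph{Other works.} Local linear convergence on~\eqref{eq:loss} is known for exact rank~\cite{LZSV}, and for over-estimated rank with a preconditioner~\cite{DJL}. Convergence to critical points from arbitrary initial points is studied in~\cite{CLL}. Convex methods in the full matrix space attain order $dr$ measurements in matrix sensing~\cite{CP}. Our comparisons concern the factorized subgradient method.

\section{Our Approach: Sign-RIP along Adaptive Sequences}
The following assumption is in force throughout.
\begin{assumption}[Measurement and noise model]
The $A_i$ are independent symmetric Gaussian matrices, with $\inner{A_i}X\sim\mathcal N(0,\norm X_F^2)$ for every symmetric $X$. The vector $s\in\R^m$ is fixed and has at most $pm$ nonzero entries, where $p<1$.
\end{assumption}
By conditioning, this covers random noise that is independent of the $A_i$, and in particular the model of~\cite{MF21}. The noise need not be centered. For a symmetric matrix $\Delta$, define
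\[
z_i(\Delta)=\inner{A_i}\Delta-s_i,\qquad
\mathcal Q(\Delta)=\frac1m\sum_i\Sign(z_i(\Delta))A_i,\qquad
Q(\Delta)=\frac1m\sum_i\sgn(z_i(\Delta))A_i .
\]
At $\Delta=UU^\top-X^*$, the $z_i$ are the observable residuals and $Q(\Delta)U$ is a subgradient of~\eqref{eq:loss}. For $\Delta\neq0$, splitting $A_i$ along $\Delta$ gives, as in~\cite{MF21},
\[
\bar Q(\Delta):=\E Q(\Delta)=\varphi(\Delta)\frac{\Delta}{\norm\Delta_F},\qquad
\varphi(\Delta)=\sqrt{\frac2\pi}\,\frac1m\sum_ie^{-s_i^2/(2\norm\Delta_F^2)}\in[0.79q,\,0.8].
\]
We also use a low quantile of the residuals:
\[
\beta=q^{3/2}/10,\qquad \xi(\Delta)=\text{the $\lceil\beta m\rceil$-th smallest of }|z_1(\Delta)|,\dots,|z_m(\Delta)|.
\]
A nonzero symmetric $\Delta$ is \emph{nearly rank-$k$} if it lies within Frobenius distance $m^{-3}\norm\Delta_F$ of a symmetric matrix of rank at most $k$.

\begin{theorem}[Optimal Sign-RIP]\label{thm:rip}
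Let $\delta\in(0,1)$ and $m\ge Cdk/(\delta^2q^2)$. With probability at least $1-Ce^{-c\delta^2q^2m}$, every nearly rank-$k$ matrix $\Delta$ and every $Q\in\mathcal Q(\Delta)$ satisfy
\[
\norm{Q-\bar Q(\Delta)}_{F,k}\le\delta\varphi(\Delta),\qquad\qquad
\frac12\le\frac{\xi(\Delta)}{\beta}\cdot\frac{\varphi(\Delta)}{\norm\Delta_F}\le2 .
\]
\end{theorem}
The first inequality, restricted to rank-$k$ matrices, is Sign-RIP with parameters $(k,\delta)$. The second gives an observable estimate of $\norm\Delta_F/\varphi(\Delta)$, which was identified in~\cite{MF21} as the ideal step size.

\begin{remark}[Sharpness]
Let $d\ge2$ and $k\le d$, and let $s$ have exactly $pm$ nonzero entries. Take $\Delta$ to be a multiple of $e_1e_1^\top$ so small that $\varphi(\Delta)\le q$. The signs depend only on the entries $(A_i)_{11}$. Hence deleting the first row and column of $Q(\Delta)-\bar Q(\Delta)$ leaves $G/\sqrt m$, with $G$ a standard symmetric Gaussian matrix. Thus $\norm{Q(\Delta)-\bar Q(\Delta)}_{F,k}^2\ge k\norm G_F^2/(dm)\gtrsim dk/m$ with probability at least $3/4$. So $m\gtrsim dk/(\delta^2q^2)$ is necessary.
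\end{remark}

An algorithm only needs concentration at the points it visits.

\begin{definition}[Adaptive sequence]
Symmetric matrices $\Delta_1,\dots,\Delta_T$ form an \emph{adaptive sequence} if $\Delta_1$ is deterministic and each later $\Delta_t$ is a fixed Borel function of $(Q(\Delta_j),\xi(\Delta_j))_{j<t}$.
\end{definition}

\begin{theorem}[Adaptive Sign-RIP]\label{thm:adaptive}
Let $m\ge Cdk$ and $T^2\le d$, and let $\Delta_1,\dots,\Delta_T$ be an adaptive sequence. With probability at least $1-Ce^{-d}$, for every $t\le T$ such that $\Delta_1,\dots,\Delta_t$ are nearly rank-$k$,
\[
\norm{Q(\Delta_t)-\bar Q(\Delta_t)}^2\le C\log^3m\left(\frac{Td}m+\frac{dk}m\sum_{j\le t}\frac{\norm{\Delta_j}}{\norm{\Delta_j}_F}+\frac{Td^2k^2}{m^2}\right).
\]
\end{theorem}
Theorem~\ref{thm:rip} bounds the left side by $Cdk/m$. For matrices with flat spectra, $\norm{\Delta_j}/\norm{\Delta_j}_F$ is of order $k^{-1/2}$. If moreover $m\ge dk^{3/2}$, Theorem~\ref{thm:adaptive} gives $\widetilde O(Td\sqrt k/m)$.

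\paragraph{Sketch of the proof for Theorem~\ref{thm:adaptive}.} As in~\cite{SZ}, fix a unit vector $w$ in a net and separate the variables $g_i=w^\top A_iw$ from the rest of the measurements. The variable $g_i$ moves the residual $z_i(\Delta_j)$ by at most $\norm{\Delta_j}|g_i|$. It can therefore affect a sign or the quantile only if that residual lies in one of three thin bands. Apart from these few coordinates, the algorithm sees $g$ through one linear functional per round. We simulate the algorithm from these observations, and use Gaussian conditioning, a device from the analysis of message passing algorithms~\cite{Bol,BM}. A union bound over rank-$k$ sign patterns is then needed only on the observed coordinates. Full proofs of both theorems are in Appendix~\ref{app:rip}.

\section{Over-parameterized Robust Rank-$r$ Matrix Recovery}
We normalize $\norm{X^*}=1$ and write $\sigma=\lambda_r(X^*)=1/\kappa$, $X_t=U_tU_t^\top$ and $\Delta_t=X_t-X^*$.

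\medskip\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1} (SubGD with small spectral initialization; parameters $r',\alpha,\mu,\rho$).
\begin{enumerate}
\item Take the top $r'$ eigenpairs $(\gamma_j,v_j)$ of $\frac1m\sum_i\sgn(y_i)A_i$, using a fixed Borel rule for ties. Form the matrix with columns $\sqrt{\max\{\gamma_j,0\}}\,v_j$. Rescale it, if nonzero, to obtain $U_0$ with $\norm{U_0}=\alpha$.
\item For $t=0,1,\dots$, set $\eta_t=\mu\rho^t\,\xi(\Delta_t)/\beta$ and $U_{t+1}=U_t-\eta_tQ(\Delta_t)U_t$.
\end{enumerate}}}\medskip

Up to normalization, the initialization and the update are those of~\cite{MF21}. The step size combines their geometric decay with a variant of the median rule of~\cite{DJCQZ}.

\paragraph{Intuition behind the analysis.} By Theorem~\ref{thm:rip}, the update has the form $U_{t+1}=U_t-\nu_t(\Delta_t-E_t)U_t$, with $\nu_t$ comparable to $\mu\rho^t$. This is gradient descent on $\frac14\norm{UU^\top-X^*}_F^2$ with a perturbation $E_t$. Its main requirement is $\norm{E_t}\le c\sigma$. Sign-RIP provides this once $\norm{\Delta_t}_F\le c\sigma$, which happens after a number of steps that is only logarithmic in $r$. Theorem~\ref{thm:adaptive} covers the steps before that.

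\begin{theorem}\label{thm:main}
Let $r\le r'\le d$, $0<\mu\le c$ and $0<\alpha\le m^{-20}$. Put $T=\lceil400\kappa\mu^{-1}\log(1/\alpha)\rceil$, and let $\alpha\le1-\rho\le1/(2T)$. Suppose that
\begin{equation}\label{eq:m}
m\ge C\,\frac{\kappa^2dr}{(1-p)^2}\,\min\bigl\{\sqrt r\,T\log^3m,\ r\bigr\}.
\end{equation}
Then, with probability at least $1-Ce^{-d}$, Algorithm~1 satisfies
\begin{equation}\label{eq:conclusion}
\norm{U_tU_t^\top-X^*}_F\le\alpha\qquad\text{for every }t\ge T.
\end{equation}
If $r'=r$, one may also take $\rho=1$, and then $\norm{U_tU_t^\top-X^*}_F^2\le\alpha^2(1-\mu/(40\kappa))^{t-T}$ for $t\ge T$.
\end{theorem}

The choices $\mu=c$ and $\alpha=\min\{\varepsilon,m^{-20}\}$ give the entries of Table~\ref{tab}. The second branch of~\eqref{eq:m} has no logarithms and does not depend on the accuracy. In the rank-one setting of~\cite{MF21}, it says that $m\gtrsim d/(1-p)^2$ suffices for every $r'$ and every $\varepsilon$. By~\eqref{eq:conclusion}, early stopping is unnecessary for our step sizes.

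\begin{remark}
For $\mu=c$, the value $\rho=1-\alpha$ is admissible, so the algorithm needs neither $r$ nor $\kappa$. It uses an upper bound $p$ on the corrupted fraction. For unnormalized $X^*$, use $\mu/\norm{X^*}$ and $\alpha\norm{X^*}^{1/2}$ in Algorithm~1; the error is then at most $\alpha\norm{X^*}$. Knowing $\norm{X^*}$ up to a constant factor is enough.
\end{remark}

If each early step uses fresh measurements, the factor $\sqrt r$ disappears. This parallels the mini-batch result of~\cite{Wind} for the smooth loss.

\begin{corollary}\label{cor:inc}
Take $r',\mu,\alpha,T,\rho$ as in Theorem~\ref{thm:main}. Choose at random disjoint blocks of $\lfloor m/(T+1)\rfloor$ measurements, numbered $0,\dots,T$. Run Algorithm~1 with $q/2$ in place of $q$, using block $0$ for the initialization and block $(t+1)\bmod(T+1)$ at iteration $t$. If $m\ge C\kappa^2drT/(1-p)^2$, then~\eqref{eq:conclusion} holds with probability at least $1-CTe^{-d}$.
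\end{corollary}

\paragraph{Sketch of the proof for Theorem~\ref{thm:main}.} Work in a basis where $X^*=\diag(\Sigma,0)$, with $\sigma I\preceq\Sigma\preceq I$. Any $X\succeq0$ whose leading $r\times r$ block $P$ is invertible can be written as
\[
X=YPY^\top+\diag(0,R),\qquad Y=\begin{pmatrix}I\\K\end{pmatrix},\qquad K=X_{21}P^{-1},\qquad R=X_{22}-KPK^\top\succeq0 .
\]
This is the decomposition into a signal term $P$ and error terms $K,R$ from~\cite{LMZ,SS,MF23}, expressed through a Schur complement. We measure $P$ and $K$ relative to $\Sigma$, which permits a step size independent of $\kappa$. Fix a small universal constant $\theta$. For $0<\lambda\le1/4$, call $X$ \emph{$\lambda$-regular} if
\[
\lambda\Sigma\preceq P\preceq2\Sigma,\qquad\norm{K\Sigma^{1/2}}\le\theta\sqrt\sigma,\qquad\norm R\le\theta^2\lambda\sigma .
\]

\begin{lemma}[Spectral Initialization]\label{lem:init}
If $m\ge C\kappa^2dr/q^2$ and $\alpha\le1/2$, then with probability at least $1-Ce^{-d}$ the matrix $X_0$ is $\lambda_0$-regular for some $\lambda_0\in[\alpha^2/4,\alpha^2]$.
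\end{lemma}

In the next three lemmas, $X=UU^\top$ is $\lambda$-regular and $\Delta=X-X^*$. The subscript $+$ refers to
\begin{equation}\label{eq:step}
U_+=U-\nu(\Delta-E)U,\qquad\text{where } 0<\nu\le\theta,\quad E=E^\top,\quad\norm E\le\theta^2\sigma .
\end{equation}

\begin{lemma}[Signal Dynamics]\label{lem:signal}
We have $(1+\nu\sigma)\lambda\Sigma\preceq P_+\preceq2\Sigma$.
\end{lemma}

\begin{lemma}[Error Dynamics]\label{lem:error}
For a universal constant $C_0$ that does not depend on $\theta$,
\[
\norm{K_+\Sigma^{1/2}}\le\theta\sqrt\sigma,\qquad
\norm{R_+}\le\bigl(1+C_0\nu\min\{\theta^2\sigma,\norm E+\norm\Delta\}\bigr)\norm R .
\]
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
We have $\norm{\Delta_+}_F^2\le\norm\Delta_F^2-2\nu\norm{\Delta U}_F^2+2\nu\norm{EU}_F^2$. If $\lambda=1/4$, then also $\norm{\Delta U}_F^2\ge\frac\sigma{24}\norm\Delta_F^2-\norm R_F^2$.
\end{lemma}

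The signal grows geometrically until $\lambda=1/4$, and the error then contracts. Meanwhile $R$ stays so small that $\Delta_t$ is nearly rank-$2r$, unless it is already below the target accuracy. Theorems~\ref{thm:rip} and~\ref{thm:adaptive} then control the next perturbation. This induction is carried out in Appendix~\ref{app:conv}.

\section{Conclusion}
Over-parameterized SubGD does not need order $dr^2$ measurements, even when most of them are corrupted. The reason is that a short run of a subgradient algorithm learns little about any single rank-one component of the measurement matrices. We obtain nearly linear dependence on $r$ only for the incremental method. Whether the exponent $3/2$ can be lowered to $1$ when every step uses all the measurements remains open, as does the optimal dependence on $\kappa$.

\appendix
\section{Proofs for Sign-RIP}\label{app:rip}
The standard facts used below are stated in Appendix~\ref{app:aux}. Let $n$ be an integer with $dk\le n\le m/6$, and put $v=n\log(em/n)$. The function $j\log(em/j)$ increases on $[1,m]$, so $v\ge\log(em)$.

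\begin{lemma}\label{lem:sums}
With probability at least $1-Ce^{-n}$, we have $\max_i\norm{A_i}_F\le3m$ and
\[
\sum_{i\in J}\inner{A_i}Y^2\lesssim n+|J|\log(em/|J|)\qquad\text{for all nonempty }J\subseteq[m]\text{ and all }Y\in\mathbb S_{2k}.
\]
\end{lemma}
\begin{proof}
The first bound follows from $\E\norm{A_i}_F\le d\le m$ and Gaussian concentration. For fixed $J$ of size $j$, the supremum over $Y$ of the square root of the sum is $1$-Lipschitz in $(A_i)$. Its mean is $O(\sqrt j+\sqrt{dk})$ by Fact~\ref{f:gauss}. It exceeds its mean by $\sqrt{2n+4j\log(em/j)}$ with probability at most $e^{-n}(em/j)^{-2j}$. Sum over the at most $(em/j)^j$ sets of size $j$, and then over $j$.
\end{proof}

Call a set of pairs $(A,s)$ \emph{simple} if membership is determined by the signs of four expressions $\inner A{X_j}-b_js-c_j$, where $X_j$ has rank at most $2k$ and $b_j,c_j\in\R$. The next lemma is the classical relative Vapnik--Chervonenkis inequality. We prove it because our pairs are not identically distributed.

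\begin{lemma}\label{lem:counts}
With probability at least $1-Ce^{-n}$, for every simple set, the number $N$ of indices $i$ with $(A_i,s_i)$ in the set satisfies $|N-\E N|\lesssim\sqrt{v\,\E N}+v$.
\end{lemma}
\begin{proof}
Write $X_j$ as a product of two factors. Each expression becomes a quadratic polynomial in at most $6n$ parameters. By Fact~\ref{f:comb}, simple sets have at most $e^{Cv}$ traces on any $2m$ points. Let $N'$ be the count for an independent copy of $(A_i)$. For real $\lambda$,
\[
\E\sup e^{\lambda(N-\E N)-\lambda^2(N+\E N)/2}\le\E\sup e^{\lambda(N-N')-\lambda^2(N+N')/2}\le e^{Cv}.
\]
The first step is Jensen's inequality. For the second, swap each $A_i$ with its copy at random, sum over traces, and use $\cosh x\le e^{x^2/2}$. Apply Markov's inequality for $\lambda=\pm j^{-1/2}$, $j\in[m]$. With the stated probability, $|N-\E N|\le\frac12j^{-1/2}(N+\E N)+Cvj^{1/2}$ for all simple sets and all $j$. Hence $|N-\E N|\le2j^{-1/2}\E N+2Cvj^{1/2}$. Take $j=\max\{1,\lceil\E N/v\rceil\}$.
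\end{proof}

Let $\mathcal E_n$ be the event that both lemmas hold. Let $\bar\Delta$ be a best rank-$k$ approximation of $\Delta$, chosen symmetric by a Borel rule and rescaled to have norm $\norm\Delta_F$, with $\bar0=0$. Suppose that $\Delta$ is nearly rank-$k$ and $\mathcal E_n$ holds. Then $\norm{\Delta-\bar\Delta}_F\le2m^{-3}\norm\Delta_F$, so
\begin{equation}\label{eq:near}
\max_i|z_i(\Delta)-z_i(\bar\Delta)|\le\norm\Delta_F/m,\qquad\norm{\bar Q(\Delta)-\bar Q(\bar\Delta)}_F\le2m^{-3}.
\end{equation}
For fixed $X$, the density of $z_i(X)$ is at most $1/\norm X_F$. Lemma~\ref{lem:counts} and~\eqref{eq:near} thus give, for every interval $\mathcal J$ of length $h$,
\begin{equation}\label{eq:band}
\#\{i:z_i(\Delta)\in\mathcal J\}\lesssim mh/\norm\Delta_F+v .
\end{equation}
Selections from $\Sign(z_i(\Delta))$ and $\Sign(z_i(\bar\Delta))$ can differ only if $|z_i(\Delta)|\le\norm\Delta_F/m$. By~\eqref{eq:band}, this happens for $O(v)$ indices. Cauchy--Schwarz and Lemma~\ref{lem:sums} give
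\begin{equation}\label{eq:ties}
\norm{Q-Q'}_{F,k}\lesssim\frac nm\log^{3/2}\frac{em}n\qquad\text{for all }Q\in\mathcal Q(\Delta),\ Q'\in\mathcal Q(\bar\Delta).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rip}}
Take $n=\lfloor c\delta^2q^2m\rfloor\ge dk$, with $c$ small. Let $\chi(x)=1$ for $x>0$ and $\chi(x)=-1$ otherwise. Condition on measurements in $\mathcal E_n$, and consider
\[
S=\bigl\{m^{-1/2}\bigl(\chi(z_i(X))\inner{A_i}Y\bigr)_{i\le m}:\ X\ne0\text{ symmetric},\ \operatorname{rank}X\le k,\ Y\in\mathbb S_k\bigr\}.
\]
By Lemma~\ref{lem:sums}, $S$ lies in a ball of radius $C$. Fix $\varrho\in[\sqrt{n/m},1]$. By Fact~\ref{f:comb}, the sign vectors $(\chi(z_i(X)))_i$ have VC dimension $O(n)$. They therefore have a net of Hamming radius $\varrho^4m$ and size $(C/\varrho)^{Cn}$. The set $\mathbb S_k$ has a $\varrho$-net with the same size bound. By Lemma~\ref{lem:sums}, moving both the sign vector and $Y$ to net points moves the element of $S$ by at most
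\[
C\Bigl(\varrho+\sqrt{n/m}+\sqrt{\varrho^4\log(e/\varrho^4)}\Bigr)\lesssim\varrho .
\]
Fact~\ref{f:chain}, with $\varrho_0$ of order $\sqrt{n/m}$ and $u=n$, bounds the Rademacher supremum over $S$ by $C\sqrt n$ with probability at least $1-Ce^{-n}$. Remove the conditioning and apply Fact~\ref{f:sym}. With probability at least $1-Ce^{-n}$,
\[
\sup_X\Bigl\lVert\frac1m\sum_i\chi(z_i(X))A_i-\bar Q(X)\Bigr\rVert_{F,k}\lesssim\sqrt{n/m}.
\]
Together with~\eqref{eq:near} and~\eqref{eq:ties}, this gives $\norm{Q-\bar Q(\Delta)}_{F,k}\le C\sqrt{n/m}\le\delta\varphi(\Delta)$.

For the quantile, write $\varphi=\varphi(\Delta)$ and $F(u)=\frac1m\sum_i\PP(|\gamma-s_i/\norm\Delta_F|\le u)$, where $\gamma\sim\mathcal N(0,1)$. The second derivative of the Gaussian density is bounded by $0.4$ in absolute value, so $|F(u)-\varphi u|\le u^3/7$. For $u\le2\beta/\varphi$ this is at most $0.03\beta$, because $\beta^2=q^3/100$ and $\varphi\ge0.79q$. Also $v/m\lesssim(n/m)^{3/4}\lesssim c^{3/4}\beta$. By Lemma~\ref{lem:counts}, the number of indices with $|z_i(\bar\Delta)|\le u\norm\Delta_F$ is below $\beta m$ at $u=0.6\beta/\varphi$, and above $\beta m$ at $u=1.5\beta/\varphi$. So $\xi(\bar\Delta)/\norm\Delta_F$ lies between these two values. Finally, $|\xi(\Delta)-\xi(\bar\Delta)|\le\norm\Delta_F/m\le0.1\beta\norm\Delta_F/\varphi$ by~\eqref{eq:near}.\hfill$\square$

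\subsection{Proof of Theorem~\ref{thm:adaptive}}
Take $n=dk$. Put $\ell=\log m$, $\Lambda=2\sqrt\ell$ and $\epsilon_j=\norm{\Delta_j}/\norm{\Delta_j}_F$, and note that $v\lesssim dk\ell$. Let $\mathcal W$ be a $1/4$-net of the unit sphere of $\R^d$ with $|\mathcal W|\le9^d$. Then $\norm M\le2\max_{w\in\mathcal W}|w^\top Mw|$ for symmetric $M$. For $w\in\mathcal W$, write
\[
A_i=g_iww^\top+A_i',\qquad g_i=w^\top A_iw,\qquad z_i'(\Delta)=\inner{A_i'}\Delta-s_i=z_i(\Delta)-(w^\top\Delta w)g_i .
\]
The vector $g\sim\mathcal N(0,I_m)$ is independent of $A'=(A_i')_i$. Let $I_w=\{i:|g_i|>\Lambda\}$. Since $\PP(|g_i|>\Lambda)\le m^{-2}$, we have $\PP(|I_w|\ge d)\le m^{-d}$. Let $\mathcal E$ be the event that $\mathcal E_n$ holds and $|I_w|\le d$ for all $w\in\mathcal W$. It has probability at least $1-Ce^{-d}$. On $\mathcal E$, Lemma~\ref{lem:sums} gives
\begin{equation}\label{eq:large}
\sum_{i\in I_w}|g_i|\lesssim dk\ell .
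\end{equation}

\paragraph{Step 1: Removing the direct effect of $g$ on the signs.}
Let $X\ne0$ be symmetric of rank at most $k$. Put $a=w^\top Xw$ and $\psi_i=(\sgn z_i(X)-\sgn z_i'(X))g_i$. For fixed $X$, independence gives $\E\sum_i\psi_i=m\,w^\top\bar Q(X)w$. Moreover,
\[
\psi_i=\sgn(a)\sum_{b=1}^2\int_0^\infty\mathbf 1\bigl\{|\sgn z_i(X)-\sgn z'_i(X)|\ge b,\ |g_i|>u\bigr\}\,du .
\]
The sets in this formula are simple, because $z_i'(X)=z_i(X-aww^\top)$. The two signs differ only if $|z_i(X)|\le|ag_i|$, so each expected count is at most $m\Lambda|a|/\norm X_F+1$. Apply Lemma~\ref{lem:counts} for $u\le\Lambda$. The range $u>\Lambda$ contributes $O(dk\ell)$ to the sum by~\eqref{eq:large}, and at most $1$ to its mean. So on $\mathcal E$, uniformly in $X$ and $w$,
\[
\Bigl|\sum_i\psi_i-m\,w^\top\bar Q(X)w\Bigr|\lesssim\ell^{3/2}\Bigl(\sqrt{mdk\norm X/\norm X_F}+dk\Bigr).
\]
Take $X=\bar\Delta_t$ and define $\pi_t=(\sgn z_i'(\bar\Delta_t))_i$. If $\Delta_t$ is nearly rank-$k$, then~\eqref{eq:near} and~\eqref{eq:ties} yield
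\begin{equation}\label{eq:reduce}
m\,\bigl|w^\top(Q(\Delta_t)-\bar Q(\Delta_t))w\bigr|\le|\inner{\pi_t}g|+C\ell^{3/2}\bigl(\sqrt{mdk\epsilon_t}+dk\bigr).
\end{equation}

\paragraph{Step 2: A simulation from linear observations of $g$.}
Fix $w$ and a deterministic set $I\subseteq[m]$ with $|I|\le d$. The simulation knows $A'$ and $s$. It starts with $Z_0=I$ and observes $g_i$ for $i\in I$. In round $t$, it computes $\Delta_t$ from its earlier answers by the rule defining the adaptive sequence. It also computes $\pi_t$ and
\[
a_t=w^\top\Delta_tw,\qquad\hat z_i=z_i'(\Delta_t)+a_tg_i\mathbf 1\{i\in I\}.
\]
Let $\hat\xi$ be the $\lceil\beta m\rceil$-th smallest of the $|\hat z_i|$, and set
\[
Z_t=Z_{t-1}\cup\bigl\{i:\ |\hat z_i|\le\Lambda|a_t|\ \text{ or }\ \bigl||\hat z_i|-\hat\xi\bigr|\le2\Lambda|a_t|\bigr\}.
\]
The simulation now observes $g_i$ for $i\in Z_t$, together with $\inner{\sgn\hat z}g$ and $\inner{\pi_t}g$. It puts $\tilde z_i=z_i'(\Delta_t)+a_tg_i\mathbf 1\{i\in Z_t\}$. Its answers are $\frac1m\sum_i\sgn(\tilde z_i)A_i$ and the $\lceil\beta m\rceil$-th smallest of the $|\tilde z_i|$. Both are functions of $A'$ and the observations, since $\tilde z=\hat z$ outside $Z_t$.

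When $I=I_w$, the simulation reproduces the true sequence. Indeed, suppose that it has the true $\Delta_t$, and write $z=z(\Delta_t)$. Then $\norm{z-\hat z}_\infty\le\Lambda|a_t|$, and hence $|\xi(\Delta_t)-\hat\xi|\le\Lambda|a_t|$. On $Z_t$ we have $\tilde z=z$. For $i\notin Z_t$, the numbers $z_i$ and $\tilde z_i=\hat z_i$ have the same sign, and their absolute values lie strictly on the same side of $\xi(\Delta_t)$. Both answers are therefore correct, and induction applies.

Still with $I=I_w$, every $i\in Z_j\setminus Z_{j-1}$ has $z_i(\Delta_j)$ in one of three intervals of length at most $6\Lambda|a_j|$. If $\mathcal E$ holds and $\Delta_1,\dots,\Delta_t$ are nearly rank-$k$, then~\eqref{eq:band} gives
\begin{equation}\label{eq:Z}
N_t:=|Z_t\setminus I|\lesssim m\Lambda\sum_{j\le t}\epsilon_j+Tdk\ell .
\end{equation}

\paragraph{Step 3: The unobserved coordinates.}
In Steps 3 and 4 we study the simulation for fixed $(w,I)$, conditionally on $A'$. We do not condition on $\mathcal E$ or on $I=I_w$.

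Let $\mathcal L_t\subseteq\R^m$ be the span of the functionals observed through round $t$, and let $\mathcal F_t$ be generated by $A'$ and these observations. For $t\geq1$, both $Z_t$ and $\mathcal L_t$ are $\mathcal F_{t-1}$-measurable. Write $\Pi_{\mathcal L}$ for the orthogonal projection onto a subspace $\mathcal L$. Orthogonal components of a standard Gaussian vector are independent. By induction, therefore, $\Pi_{\mathcal L_t^\perp}g$ is standard Gaussian on $\mathcal L_t^\perp$ given $\mathcal F_t$.

Decompose $\mathcal L_t=\R^{Z_t}\oplus\mathcal K_t$, where $\mathcal K_t\subseteq\R^{Z_t^c}$ has dimension at most $2t$. Put $h_t=\Pi_{\mathcal K_t}g$, so that $h_0=0$. Let $\mathcal M_t$ be the orthogonal complement of $\mathcal K_{t-1}$ in $\mathcal K_{t-1}+\mathcal K_t$. This space is $\mathcal F_{t-1}$-measurable, has dimension at most $2T$, and lies in $\mathcal L_{t-1}^\perp$. Since $\mathcal K_t\subseteq\mathcal K_{t-1}\oplus\mathcal M_t$,
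\[
\norm{h_t}^2\le\norm{h_{t-1}}^2+\norm{\Pi_{\mathcal M_t}g}^2 .
\]
The last term is conditionally chi-squared, so $\E\exp(\frac14\sum_{t\le T}\norm{\Pi_{\mathcal M_t}g}^2)\le2^{T^2}\le2^d$. There are at most $9^d(m+1)^d$ pairs $(w,I)$. With probability at least $1-e^{-d}$, all of them satisfy
\begin{equation}\label{eq:h}
\max_{t\le T}\norm{h_t}^2\lesssim d\ell .
\end{equation}
The restriction of $\pi_t$ to $Z_t^c$ belongs to $\mathcal K_t$. Consequently,
\begin{equation}\label{eq:out}
\Bigl|\sum_{i\notin Z_t}\pi_{t,i}g_i\Bigr|\le\sqrt m\,\norm{h_t}\lesssim\sqrt{md\ell}.
\end{equation}

\paragraph{Step 4: The observed coordinates.}
The vector $\pi_t$ belongs to $\mathcal P=\{(\sgn z_i'(X))_i:\operatorname{rank}X\le k\}$. This set is determined by $A'$, and $|\mathcal P|\le e^{Cdk\ell}$ by Fact~\ref{f:comb}. Fix $\pi\in\mathcal P$, and let $b_j$ be its restriction to $Z_j\setminus Z_{j-1}$. Since $b_j\perp\R^{Z_{j-1}}$,
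\[
\sum_{i\in Z_t\setminus I}\pi_ig_i=\sum_{j\le t}\inner{b_j}{h_{j-1}}+M_t,\qquad M_t=\sum_{j\le t}\inner{b_j}{\Pi_{\mathcal L_{j-1}^\perp}g}.
\]
The $b_j$ have disjoint supports, so $\sum_j\norm{b_j}\le\sqrt{Tm}$. By~\eqref{eq:h}, the first sum on the right is $O(\sqrt{Tmd\ell})$.

The increments of $M_t$ are conditionally centered Gaussian, with variance at most $N_t-N_{t-1}$. Hence $\exp(\lambda M_t-\lambda^2N_t/2)$ is a supermartingale. Apply the maximal inequality for $\lambda=\pm\sqrt{u/j}$, $j\in[m]$. With probability at least $1-2me^{-u}$, we get $|M_t|\le\frac32\sqrt{uN_t}$ for all $t$. Take $u=Cdk\ell$ and a union bound over $(w,I,\pi)$. Outside a further event of probability $e^{-d}$,
\begin{equation}\label{eq:in}
\Bigl|\sum_{i\in Z_t\setminus I}\pi_{t,i}g_i\Bigr|\lesssim\sqrt{Tmd\ell}+\sqrt{dk\ell N_t}\qquad\text{for all }w,I,t .
\end{equation}

The bounds~\eqref{eq:out} and~\eqref{eq:in} hold for all $I$ at once, so on $\mathcal E$ we may take $I=I_w$. With~\eqref{eq:large} and~\eqref{eq:Z}, they give
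\[
\inner{\pi_t}g^2\lesssim\ell^2\Bigl(Tmd+mdk\sum_{j\le t}\epsilon_j+Td^2k^2\Bigr).
\]
Insert this into~\eqref{eq:reduce} and maximize over $w\in\mathcal W$.\hfill$\square$

\section{Proofs for Convergence Analysis}\label{app:conv}
We choose $\theta$ first, then the constant $c$ of Theorem~\ref{thm:main}, and finally the constant $C$ in the sample size.

\subsection{Proof of Lemma~\ref{lem:init}}
We first show that, for each fixed $\Delta\neq0$,
\begin{equation}\label{eq:fixed}
\norm{Q(\Delta)-\bar Q(\Delta)}\lesssim\sqrt{d/m}\qquad\text{with probability at least }1-Ce^{-d}.
\end{equation}
Let $D=\Delta/\norm\Delta_F$. The coefficient $\inner{Q(\Delta)}D$ is an average of independent $O(1)$-sub-Gaussian variables and has mean $\varphi(\Delta)$. Given the $\inner{A_i}D$, the rest of $Q(\Delta)$ is distributed as $(G-\inner GDD)/\sqrt m$, where $G$ is a copy of $A_1$. Hoeffding's inequality and Fact~\ref{f:gauss} give~\eqref{eq:fixed}.

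Apply~\eqref{eq:fixed} at $\Delta=-X^*$. The matrix $\frac1m\sum_i\sgn(y_i)A_i=-Q(-X^*)$ is a positive multiple of $X^*+E'$, with $\norm{E'}\le C\sqrt{dr/m}/q\le\theta^2\sigma/4$. By Weyl's inequality, each discarded eigenvalue of $X^*+E'$ has absolute value at most $\norm{E'}$. Thus $X_0=\omega(X^*+E)$, with $\norm E\le\theta^2\sigma/2$ and $\omega\in[\alpha^2/2,2\alpha^2]$.

Put $\lambda_0=\omega/2$. Then $P=\omega(\Sigma+E_{11})$ lies between $\lambda_0\Sigma$ and $2\Sigma$, and $\norm R\le\omega\norm{E_{22}}\le\theta^2\lambda_0\sigma$. Finally, $K\Sigma^{1/2}=E_{21}\Sigma^{-1/2}(I+\Sigma^{-1/2}E_{11}\Sigma^{-1/2})^{-1}$ has norm at most $\theta^2\sqrt\sigma$.\hfill$\square$

\subsection{Proofs of Lemmas~\ref{lem:signal} and~\ref{lem:error}}
Here the constants in $O(\cdot)$ do not depend on $\theta$. Regularity gives $\norm K\le\theta$ and $\norm{\Sigma^{-1/2}PK^\top}\le2\theta\sqrt\sigma$. Put $G=Y^\top Y=I+O(\theta^2)$ and $F=E-\diag(0,R)$. Let $F_1,F_2$ be the upper and lower blocks of $FY$. All of $F,F_1,F_2$ are $O(\theta^2\sigma)$.

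We have $X_+=MXM$, where $M=I+\nu(X^*+F-YPY^\top)$. Direct multiplication gives $MY=\binom I{K'}B$ and $M\binom0I=\binom{D_1}{D_2}$, with
\begin{align*}
B&=I+\nu(\Sigma+F_1-PG)=I+O(\theta),& K'&=K-\nu(K\Sigma+KF_1-F_2)B^{-1},\\
D_1&=\nu(F_{12}-PK^\top),& D_2&=I+\nu(F_{22}-KPK^\top).
\end{align*}
Therefore
\begin{equation}\label{eq:Xplus}
X_+=\binom I{K'}BPB^\top\binom I{K'}^{\!\top}+\binom{D_1}{D_2}R\binom{D_1}{D_2}^{\!\top},\qquad
\norm{\Sigma^{-1/2}D_1}+\norm{K'-K}=O(\nu\theta\sqrt\sigma).
\end{equation}

\paragraph{Signal dynamics.} Define
\[
P'=(I-\nu PG)P(I-\nu PG)^\top=P-\nu P(2G-\nu GPG)P .
\]
For small $\theta$, we have $P-2.1\nu P^2\preceq P'\preceq P-1.9\nu P^2$. Comparing scalar functions of $P$ gives $(P^{-1}+3\nu I)^{-1}\preceq P'\preceq(P^{-1}+1.9\nu I)^{-1}$. Inversion reverses the semidefinite order, and $\lambda\le1/4$. Hence
\[
\lambda(I+0.75\nu\Sigma)^{-1}\preceq\Sigma^{-1/2}P'\Sigma^{-1/2}\preceq2(I+3.8\nu\Sigma)^{-1}.
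\]
Let $\Gamma=(I+\Sigma^{-1}F_1)(I-\nu PG)^{-1}=I+O(\theta)$ and $J=I+\nu\Sigma^{1/2}\Gamma\Sigma^{1/2}$. Then $B=\Sigma^{1/2}J\Sigma^{-1/2}(I-\nu PG)$, so
\[
\Sigma^{-1/2}BPB^\top\Sigma^{-1/2}=J\,\Sigma^{-1/2}P'\Sigma^{-1/2}J^\top .
\]
The matrix $J^\top J=I+\nu\Sigma^{1/2}(2I+O(\theta))\Sigma^{1/2}$ lies between $I+1.9\nu\Sigma$ and $I+2.1\nu\Sigma$. For $W\succ0$, the matrices $JWJ^\top$ and $W^{1/2}J^\top JW^{1/2}$ have the same eigenvalues. The eigenvalues of $\Sigma^{-1/2}BPB^\top\Sigma^{-1/2}$ thus lie between
\[
\lambda\min_{x\in[\sigma,1]}\frac{1+1.9\nu x}{1+0.75\nu x}\ge\lambda(1+\nu\sigma)\qquad\text{and}\qquad
2\max_{x\in[\sigma,1]}\frac{1+2.1\nu x}{1+3.8\nu x}\le2(1-\nu\sigma).
\]
By~\eqref{eq:Xplus}, $P_+=BPB^\top+D_1RD_1^\top$ and $0\preceq D_1RD_1^\top\preceq2\nu\sigma\Sigma$. This proves Lemma~\ref{lem:signal}.

\paragraph{Error dynamics.} Define
\[
H=D_2-K'D_1=I+\nu\bigl(F_{22}-K'F_{12}+(K'-K)PK^\top\bigr).
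\]
From~\eqref{eq:Xplus},
\[
K_+=K'+HRD_1^\top P_+^{-1},\qquad R_+\preceq(-K'\ \ I)\,X_+\,(-K'\ \ I)^\top=HRH^\top .
\]
The inequality holds because the middle expression equals $R_++(K_+-K')P_+(K_+-K')^\top$. The bounds above give $H-I=O(\nu\theta^2\sigma)$. Since $PK^\top=\Delta_{12}$ and $0\preceq R\preceq\Delta_{22}$, also $H-I=O(\nu(\norm E+\norm\Delta))$. This proves the bound on $R_+$.

For a unit row vector $y$, put $b=yK\Sigma$ and $e=y(KF_1-F_2)$. Then $yK'=yK-\nu(b+e)B^{-1}$, $\norm e=O(\theta^2\sigma)$ and $\norm b^2\ge\sigma\norm{yK\Sigma^{1/2}}^2$. Hence
\begin{align*}
\norm{yK'\Sigma^{1/2}}^2&=\norm{yK\Sigma^{1/2}}^2-2\nu(b+e)B^{-1}b^\top+\nu^2\norm{(b+e)B^{-1}\Sigma^{1/2}}^2\\
&\le\norm{yK\Sigma^{1/2}}^2-\nu\norm b^2+O(\nu\norm e^2)\le(1-\nu\sigma/2)\theta^2\sigma .
\end{align*}
So $\norm{K'\Sigma^{1/2}}\le(1-\nu\sigma/4)\theta\sqrt\sigma$. By Lemma~\ref{lem:signal} and $\norm R\le\theta^2\lambda\sigma$,
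\[
\norm{(K_+-K')\Sigma^{1/2}}\le\norm H\,\norm R\,\norm{\Sigma^{-1/2}D_1}\,\norm{\Sigma^{1/2}P_+^{-1}\Sigma^{1/2}}=O(\nu\theta^3\sigma^{3/2}).
\]
For small $\theta$, the two bounds add up to at most $\theta\sqrt\sigma$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:descent}}
Regularity gives $\norm X\le3$, so $U$ and $U_+$ both have norm at most $2$. On this convex set, the gradient $\Delta U$ of $f(U)=\frac14\norm{UU^\top-X^*}_F^2$ is $13$-Lipschitz. For $\nu\le1/13$,
\[
f(U_+)-f(U)\le-\nu\inner{\Delta U}{(\Delta-E)U}+\frac\nu2\norm{(\Delta-E)U}_F^2=-\frac\nu2\norm{\Delta U}_F^2+\frac\nu2\norm{EU}_F^2 .
\]
Now let $\lambda=1/4$, and let $\Pi$ project onto the range of $Y$. Then $X\succeq\frac\sigma4\Pi$, so $\norm{\Delta U}_F^2\ge\frac\sigma4\norm{\Delta\Pi}_F^2$. Put $V=\binom I0$ and $D=YPY^\top-X^*$. Since $\norm{\Pi^\perp V}\le\norm K\le\theta$, we have $V^\top\Pi^\perp V\preceq V^\top\Pi V$. As $\Pi^\perp D=-\Pi^\perp V\Sigma V^\top$, it follows that $\norm{\Pi^\perp D\Pi^\perp}_F\le\norm{\Pi^\perp D\Pi}_F$. By symmetry of $D$, $\norm D_F^2\le3\norm{D\Pi}_F^2$. Finally $\norm{\Delta-D}_F=\norm R_F$, so $\norm\Delta_F\le\sqrt3\norm{\Delta\Pi}_F+3\norm R_F$. Thus $\norm\Delta_F^2\le6\norm{\Delta\Pi}_F^2+18\norm R_F^2$, which gives the claim.\hfill$\square$

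\subsection{Proof of Theorem~\ref{thm:main}}
Put $L=\log(1/\alpha)$, $\zeta=\alpha/m^2$ and $\delta^2=C_1dr/(q^2m)$. Choose $C_1$ so that Theorem~\ref{thm:rip} holds for $k=2r$ with probability at least $1-Ce^{-d}$. By~\eqref{eq:m}, $\delta^2\le\sigma/240$, and each of $d,r,\kappa,1/\beta$ is at most $m$. We work on the events of Theorem~\ref{thm:rip} and Lemma~\ref{lem:init}, and on the event $\max_i\norm{A_i}_F\le3m$.

Call the case $r\le\sqrt r\,T\log^3m$ \emph{Case A}, and the other \emph{Case B}. In Case B, $(T+1)^2\le r\le d$. The sequence $\Delta_{-1}:=-X^*,\Delta_0,\dots,\Delta_{T-1}$ is adaptive, and in Case B we also work on the event of Theorem~\ref{thm:adaptive} for this sequence, with $k=2r$.

Write each update as $U_{j+1}=U_j-\nu_j(\Delta_j-E_j)U_j$, as follows. If $\Delta_j$ is nearly rank-$2r$, set
\[
\nu_j=\frac{\eta_j\varphi(\Delta_j)}{\norm{\Delta_j}_F},\qquad E_j=\frac{\norm{\Delta_j}_F}{\varphi(\Delta_j)}\bigl(\bar Q(\Delta_j)-Q(\Delta_j)\bigr).
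\]
Otherwise set $\nu_j=\mu\rho^j$ and $E_j=\Delta_j-\xi(\Delta_j)Q(\Delta_j)/\beta$. In both cases $\mu\rho^j/2\le\nu_j\le2\mu\rho^j\le\theta$. Define
\[
\tau_j=\sigma\sum_{i<j}\nu_i,\qquad\lambda_{j+1}=\min\{1/4,(1+\nu_j\sigma)\lambda_j\}.
\]
Since $\rho^j\ge1/2$ for $j\le T$, we have $100L\le\tau_T\le801L$. We prove by induction on $t$ that
\begin{equation}\label{eq:hyp}
X_j\text{ is $\lambda_j$-regular and }\norm{R_j}\le\alpha^{3/2}\ \ (j\le t),\qquad\quad\norm{E_j}\le\theta^2\sigma\ \ (j<t).
\end{equation}
Lemma~\ref{lem:init} gives the case $t=0$. Assume~\eqref{eq:hyp} for some $t$.

\paragraph{Step 1: Consequences of Sign-RIP.} For $j\le t$, we have $\norm{R_j}_F\le m\alpha^{3/2}\le\zeta$, $\norm{\Delta_j}\le3$ and $\norm{\Delta_j}_F\le5\sqrt r$. We claim that
\begin{equation}\label{eq:E}
\norm{E_j}\le\delta\norm{\Delta_j}_F+\zeta,\qquad\norm{E_jU_j}_F^2\le4\delta^2\norm{\Delta_j}_F^2+\zeta^2 .
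\end{equation}
If $\Delta_j$ is nearly rank-$2r$, then $\norm{E_j}_{F,2r}\le\delta\norm{\Delta_j}_F$. The claim follows from $\norm{E_jU_j}_F^2\le3\norm{E_j}_{F,r}^2+\norm{E_j}^2\,\mathrm{Tr}R_j$ and $\mathrm{Tr}R_j\le1$.

Otherwise, since $\Delta_j-\diag(0,R_j)$ has rank at most $2r$,
\begin{equation}\label{eq:floor}
\norm{\Delta_j}_F\le m^3\norm{R_j}_F\le m^4\alpha^{3/2}\le\alpha .
\end{equation}
At least $\lceil\beta m\rceil$ measurements are clean, so $\xi(\Delta_j)\le3m\norm{\Delta_j}_F$. Also $\norm{Q(\Delta_j)}_F\le3m$. Hence $\norm{E_j}_F\le10m^7\alpha^{3/2}\le\zeta/2$, and~\eqref{eq:E} holds again.

\paragraph{Step 2: The error.} For $j<t$, Lemma~\ref{lem:descent} and~\eqref{eq:E} give
\begin{align}
\norm{\Delta_{j+1}}_F^2&\le(1+8\nu_j\delta^2)\norm{\Delta_j}_F^2+2\nu_j\zeta^2,\label{eq:mono}\\
\norm{\Delta_{j+1}}_F^2&\le(1-\nu_j\sigma/20)\norm{\Delta_j}_F^2+4\nu_j\zeta^2\qquad\text{if }\lambda_j=1/4.\label{eq:contract}
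\end{align}
We have $\lambda_j\ge\frac14\min\{1,\alpha^2e^{\tau_j/2}\}$. So $\lambda_j=1/4$ from some index $j_0$ on, with $\tau_{j_0}\le5L$. Iterating~\eqref{eq:contract} from $j_0$ yields
\begin{equation}\label{eq:final}
\norm{\Delta_j}_F^2\le25re^{-95L/20}+80\kappa\zeta^2\le\alpha^2\qquad\text{whenever }T\le j\le t .
\end{equation}

\paragraph{Step 3: The next perturbation.} We show that $\norm{E_t}\le\theta^2\sigma$. This follows from~\eqref{eq:E} if $\norm{\Delta_t}_F\le\theta^2\sigma/2$. It also follows from~\eqref{eq:E} in Case A, where~\eqref{eq:m} gives $5\sqrt r\,\delta\le\theta^2\sigma/2$.

It remains to treat Case B with $\norm{\Delta_t}_F>\theta^2\sigma/2\ge2\alpha$. Then $t<T$ by~\eqref{eq:final}. Condition~\eqref{eq:m} gives $e^{8\delta^2T}\le2$ and $T\le m$. By~\eqref{eq:mono}, $\norm{\Delta_t}_F^2\le2\norm{\Delta_j}_F^2+\alpha^2$ for $0\le j\le t$. Hence $\norm{\Delta_j}_F\ge\norm{\Delta_t}_F/2>\alpha$, and~\eqref{eq:floor} shows that all these $\Delta_j$ are nearly rank-$2r$. So is $\Delta_{-1}$, and $\norm{\Delta_{-1}}_F\ge\norm{\Delta_0}_F/2$. Therefore
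\[
\norm{\Delta_t}_F^2\sum_{j=-1}^t\frac{\norm{\Delta_j}}{\norm{\Delta_j}_F}\lesssim T\norm{\Delta_t}_F\lesssim T\sqrt r .
\]
Theorem~\ref{thm:adaptive} and $m\ge dr^{3/2}$ now give
\[
\norm{E_t}^2\lesssim\frac{\log^3m}{q^2}\Bigl(\frac{Tdr}m+\frac{Tdr^{3/2}}m+\frac{Td^2r^3}{m^2}\Bigr)\lesssim\frac{Tdr^{3/2}\log^3m}{q^2m}.
\]
By~\eqref{eq:m}, it follows that $\norm{E_t}^2\le\theta^4\sigma^2$.

\paragraph{Step 4: Closing the induction.} Lemmas~\ref{lem:signal} and~\ref{lem:error} now apply to every step $j\le t$. They give the required bounds on $P_{t+1}$ and $K_{t+1}$. The steps with $j<T$ multiply $\norm R$ by at most $\exp(C_0\theta^2\tau_T)\le\alpha^{-1/4}$ in total, for small $\theta$. For $T\le j\le t$, \eqref{eq:E} and~\eqref{eq:final} give $\norm{E_j}+\norm{\Delta_j}\le3\alpha$. These steps multiply $\norm R$ by at most $\exp(6C_0\mu\alpha/(1-\rho))\le2$ in total. Since $\norm{R_0}\le\alpha^2$, we get $\norm{R_{t+1}}\le2\alpha^{7/4}\le\alpha^{3/2}$.

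If $\lambda_{t+1}=1/4$, this implies $\norm{R_{t+1}}\le\theta^2\lambda_{t+1}\sigma$. If $\lambda_{t+1}<1/4$, the same inequality follows from $\norm{R_{t+1}}\le(1+\nu_t\sigma)\norm{R_t}$. So~\eqref{eq:hyp} holds for all $t$, and~\eqref{eq:final} proves~\eqref{eq:conclusion}.

Finally, let $r'=r$. Then $R_j=0$, and each $\Delta_j$ is either nearly rank-$2r$ or zero; in the latter case $E_j=0$. We may therefore take $\zeta=0$, and the lower bound on $1-\rho$ is not used. With $\rho=1$ we have $\nu_j\ge\mu/2$, and~\eqref{eq:contract} gives the stated rate.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:inc}}
The block size satisfies $m_0\ge C\kappa^2dr/q^2$. By Hoeffding's inequality for sampling without replacement, every block has a clean fraction of at least $q/2$, except with probability $(T+1)e^{-q^2m_0/2}$. Condition on such a partition. Apply Theorem~\ref{thm:rip} and Lemma~\ref{lem:sums} to every block, and Lemma~\ref{lem:init} to block $0$.

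Steps 1, 2 and 4 above hold with $(m_0,q/2)$ in place of $(m,q)$. In Step 3, it again suffices to consider $t<T$ with $\Delta_t$ nearly rank-$2r$. Now $\Delta_t$ is independent of block $t+1$. So~\eqref{eq:fixed} gives $\norm{E_t}\le C\sqrt{dr/m_0}/q\le\theta^2\sigma$, except with probability $Ce^{-d}$. A union bound over the blocks finishes the proof.\hfill$\square$

\section{Auxiliary Lemmas}\label{app:aux}
Below, $\varepsilon_1,\dots,\varepsilon_m$ are independent uniform signs.

\begin{fact}[Counting and covering]\label{f:comb}
(a) Any $N\ge b$ real polynomials of degree at most $2$ in $b$ variables realize at most $(CN/b)^b$ sign vectors in $\{-1,0,1\}^N$~\cite{War,PR}. (b) For $u\in(0,1]$, a subset of $\{\pm1\}^m$ of VC dimension at most $b$ has a net of Hamming radius $um$ and size at most $(C/u)^b$~\cite{Hau}. (c) For $u\in(0,1]$, the set $\mathbb S_k$ has a $u$-net in Frobenius norm of size at most $(C/u)^{3dk}$~\cite{CP}.
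\end{fact}

\begin{fact}[Gaussian concentration and Chevet's inequality~\cite{LT,Ver}]\label{f:gauss}
A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. Also $\E\norm{A_1}\lesssim\sqrt d$, and
\[
\E\sup_{Y\in\mathbb S_k}\Bigl(\sum_{i\le j}\inner{A_i}Y^2\Bigr)^{1/2}\lesssim\sqrt j+\E\norm{A_1}_{F,k}\lesssim\sqrt j+\sqrt{dk}.
\]
\end{fact}

\begin{fact}[Truncated Dudley bound with Talagrand's concentration~\cite{LT}]\label{f:chain}
Let $S$ be a subset of the unit ball of $\R^m$, with covering numbers $N(S,\varrho)$. For $\varrho_0\in(0,1]$ and $u\ge1$, with probability at least $1-Ce^{-u}$,
\[
\sup_{x\in S}\Bigl|\sum_i\varepsilon_ix_i\Bigr|\lesssim\varrho_0\sqrt m+\int_{\varrho_0}^1\sqrt{\log N(S,\varrho)}\,d\varrho+\sqrt u .
\]
\end{fact}

\begin{fact}[Symmetrization, Lemma 2.3.7 in~\cite{VW}]\label{f:sym}
Let $\Phi_1,\dots,\Phi_m$ be independent processes with $\operatorname{Var}\Phi_i(a)\le1$ for every index $a$. For $x\ge3\sqrt m$,
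\[
\PP\Bigl(\sup_a\Bigl|\sum_i(\Phi_i(a)-\E\Phi_i(a))\Bigr|>x\Bigr)\le4\,\PP\Bigl(\sup_a\Bigl|\sum_i\varepsilon_i\Phi_i(a)\Bigr|>x/4\Bigr).
\]
\end{fact}

\end{document}
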